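\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\UCL}{\mathsf{UCL}}
\newcommand{\tru}{\mathsf{tt}}
\newcommand{\fal}{\mathsf{ff}}
\newcommand{\gN}{\mathsf{N}}
\newcommand{\gD}{\mathsf{D}}
\newcommand{\gA}{\mathsf{A}}
\newcommand{\gO}{\mathsf{O}}
\newcommand{\gE}{\mathsf{E}}
\newcommand{\gR}{\mathsf{R}}
\newcommand{\gU}{\mathsf{U}}
\newcommand{\gF}{\mathsf{F}}
\newcommand{\omu}{\overline{\mu}}
\newcommand{\onu}{\overline{\nu}}
\newcommand{\Stwo}{\Sigma_2^{\mathrm p}}

\begin{document}

\title{A complexity dichotomy for decision and optimization problems in the Unreliable-Circuit Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The logic $\UCL$ describes single-fan-out circuits with unreliable gates. The known polynomial space and exponential time bounds for its decision and optimization problems are replaced by completeness results, with no restriction on the number of unreliable gates. Fix a set of $\UCL$ connectives containing an unreliable one, and allow constants. Unless these connectives are all monotone or all affine, ambition constrained validity is co-NP complete and satisfiability is NP complete. Moreover, for each fixed rational success rate in $(\frac12,1)$, it is then $\Stwo$ complete to decide whether some reliability rate of the gates achieves it on all inputs. The last result holds even for formulas made only of variables and unreliable NAND gates. For the same sets of connectives, optimizing the success rate, with algebraic numbers as output, is polynomial-time Turing equivalent to a $\Stwo$ complete problem. In the monotone and affine cases, all these problems are solvable in polynomial time.
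\end{abstract}

\section{Introduction}

In von Neumann's model of unreliable hardware~\cite{neu}, gates misfire independently with a common probability. The logic $\UCL$ of~\cite{ucl} adds such gates to propositional logic. Its formulas relate the reliability rate $\nu$ of the gates to the success rate $\mu$ of a circuit. Rasga, Sernadas, Mateus and Sernadas~\cite{rsms} formulated four computational problems for $\UCL$. They solved three of them in polynomial space and the fourth in exponential time. Their completeness results assume that only logarithmically many gates are unreliable.

We classify the four problems without that assumption, over every \emph{library}, that is, every set of $\UCL$ connectives with at least one unreliable member. Constants are always allowed. A library is \emph{complete} unless its connectives are all monotone or all affine. The full signature is complete, and so is the unreliable NAND gate alone.

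The ambition constrained validity problem was placed in PSPACE in~\cite{rsms}. We show that it is co-NP complete over every complete library. The upper bound holds for entailment from any finite set of $\UCL$ formulas.

For the model witness problem, we construct a rational model in polynomial time with an NP oracle. Satisfiability is NP complete over every complete library.

The reliability rate abduction problem, with the number of intervals in unary, is also solved in polynomial time with an NP oracle. Its decision version asks whether some $\nu$ achieves a given success rate on all inputs. This was shown in~\cite{rsms} to be in P when both the variables and the unreliable gates are logarithmic in number. Our main result, Theorem~\ref{th:main}, is that the unrestricted problem is $\Stwo$ complete, over every complete library and for every fixed rational success rate in $(\frac12,1)$. So the single real parameter $\nu$ is as strong as a block of Boolean quantifiers, even when no gate is reliable.

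For the success rate optimization problem, we replace exponential time by polynomial time with a $\Stwo$ oracle. The problem is $\Stwo$ hard over every complete library when the optimum is to be returned as a pair of algebraic numbers. Over the libraries that are not complete, all the problems above are solvable in polynomial time.

The upper bounds combine two standard techniques: propagating probabilities through a tree~\cite{pm}, and real algebra in a fixed number of variables~\cite{bpr}. The latter is used in a similar way for parametric Markov decision processes in~\cite{jkpw}. Classifying propositional problems by their connectives goes back to Lewis~\cite{lew}. The closest lower bounds that we know are those of Antoniadis et al.~\cite{abnps}, who prove NP hardness results for minimizing the energy of a circuit by lowering the reliability of its gates. Our $\Stwo$ lower bound uses one-bit sigma-delta quantization, following G\"unt\"urk~\cite{gun03,gun05}, and ``exactly one'' constraints, following Schaefer~\cite{sch}. We combine them in a formula whose symmetries make the effect of the unwanted faults the same for all relevant valuations. That effect can then be compensated to exponential precision.

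Section~\ref{sec:ov} recalls $\UCL$ and collects the common tools. Sections~\ref{sec:val} to~\ref{sec:sro} treat the four problems in turn, and Section~\ref{sec:out} lists some remaining questions.

\section{An overview of $\UCL$}\label{sec:ov}

We follow~\cite{ucl,rsms}. The reliable connectives are $\neg,\wedge,\vee,\supset,\equiv$, the majority connectives of odd arity at least $3$, and the negated-output version $\overline c$ of each of these connectives $c$. We identify $\overline{\overline c}$ with $c$. Every reliable connective $c$ has an unreliable version $\widetilde c$. A \emph{c-formula} is built from propositional variables and the constants $\tru,\fal$ with these connectives. Formulas are written out as trees.

Let $\psi$ be a c-formula with $m$ occurrences of unreliable connectives. An \emph{outcome} of $\psi$ is obtained by replacing each occurrence of a connective $\widetilde c$ either by $c$ or by $\overline c$. The second choice is a \emph{fault}. An outcome with $j$ faults has probability $\nu^{m-j}(1-\nu)^j$. The outcome without faults is the \emph{ideal version} $\psi^\circ$. For a valuation $v$, let $P^v_\psi(\nu)$ be the total probability of the outcomes satisfied by $v$. We put
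$$W_\psi(\nu)=\min_v P^v_\psi(\nu),\qquad \beta^v_\psi=2P^v_\psi-1,\qquad \theta=2\nu-1,$$
call $\beta^v_\psi$ the \emph{bias}, and omit $v$ when it is clear.

An \emph{interpretation} consists of a valuation $v$ and real values $\nu,\mu\in(\frac12,1]$. A \emph{term} $P$ is an expression built from $0,1,\nu$ with $+,-,\times$. There are three kinds of formulas:
\begin{itemize}
\item a c-formula $\psi$ is satisfied if $\mu\le P^v_\psi(\nu)$;
\item an ambition formula, or \emph{a-formula}, $\mu\le P$ is satisfied if the inequality holds;
\item an \emph{o-formula} $\Phi\sqsubseteq_P\psi$, where $\Phi$ is a listed set of outcomes of $\psi$, is satisfied if their total probability is at least $P(\nu)$.
\end{itemize}
We write $\Gamma\vDash\zeta$ if every interpretation satisfying $\Gamma$ satisfies $\zeta$.

A \emph{library} is a set $C$ of connectives of positive arity that contains an unreliable one. The formulas \emph{over} $C$ are built from variables and constants with the members of $C$. The library is \emph{monotone} if the truth functions of its members are all monotone. It is \emph{affine} if they are all among identity, negation, equivalence and exclusive or. Otherwise it is \emph{complete}.

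We denote by $\|P\|$ the sum of the absolute values of the coefficients of a polynomial $P$. This norm is submultiplicative. Polynomials are stored as full lists of coefficients, and rational numbers in binary. A real algebraic number is stored as an integer polynomial with an isolating interval. We use the following standard facts (see~\cite[Chapters 10--13]{bpr}).
\begin{itemize}
\item[(R1)] The real roots of a nonzero univariate rational polynomial can be computed in polynomial time. Also in polynomial time, real algebraic numbers can be compared, separated by a rational, tested for rationality, approximated to a given number of bits, and substituted into a univariate rational function.
\item[(R2)] Distinct real algebraic numbers with descriptions of length at most $n$ differ by at least $2^{-n^{O(1)}}$.
\item[(R3)] Existential sentences over the ordered field $\mathbb R$ with two variables are decidable in polynomial time.
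\end{itemize}

The algorithms of~\cite{rsms} obtain $P^v_\psi$ by listing all outcomes. This can be avoided.

\begin{lemma}\label{lem:poly}
Let $\psi$ have $m$ occurrences of unreliable connectives. Then $P^v_\psi$ is an integer polynomial of degree at most $m$ and norm at most $3^m$, computable from $\psi$ and $v$ in polynomial time. Making $k$ of the occurrences reliable changes its value at $\nu\in[\frac12,1]$ by at most $k(1-\nu)$.
\end{lemma}
\begin{proof}
The probability of any set of outcomes is an integer polynomial of degree at most $m$ and norm at most $\sum_j\binom mj2^j=3^m$. Faults in different arguments of a connective are independent. Hence, with $P_i=P_{\psi_i}$,
\begin{equation}\label{eq:rec}
P_{c(\psi_1,\dots,\psi_k)}=\sum_{a\in c^{-1}(1)}\prod_{i}P_i^{a_i}(1-P_i)^{1-a_i},
\qquad
\beta_{\widetilde c(\psi_1,\dots,\psi_k)}=\theta\,\beta_{c(\psi_1,\dots,\psi_k)}.
\end{equation}
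The sum has at most four terms, except for majorities and their negations. For a majority it is the sum of the coefficients of $z^j$, $j>k/2$, in $\prod_i(1-P_i+P_iz)$, and we expand this product one factor at a time. Every coefficient of a partial product is the probability of a set of outcomes, so it obeys the same bounds. Thus the bottom-up computation takes polynomial time.

The last claim holds because the probability of a fault in one of the $k$ occurrences is at most $k(1-\nu)$.
\end{proof}

\begin{lemma}\label{lem:easy}
Given $\psi$ over a monotone or affine library, one can find in polynomial time valuations $v^-,v^+$ such that $P^{v^-}_\psi\le P^v_\psi\le P^{v^+}_\psi$ on $[\frac12,1]$ for all $v$.
\end{lemma}
\begin{proof}
In the monotone case, the operations in~\eqref{eq:rec} are nondecreasing in each $P_i$, because $\theta\ge0$. So we take the two constant valuations.

In the affine case, the bias of a reliable connective is, up to sign, the product of the biases of its arguments. So $\beta^v_\psi$ is $\theta^m$ if $v$ satisfies $\psi^\circ$, and $-\theta^m$ otherwise. The function computed by $\psi^\circ$ is affine over $\mathbb F_2$. Hence it takes each of its values at a valuation with at most one true variable, and we try all of these.
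\end{proof}

\begin{lemma}\label{lem:gadgets}
Over a complete library there are formulas $\gN(x)$, $\gD(x)$, $\gA(x,x')$, containing each displayed variable once and no other variable, and integers $e,f,g\ge0$, such that for all c-formulas $\xi,\xi'$
$$\beta_{\gN(\xi)}=-\theta^e\beta_\xi,\qquad \beta_{\gD(\xi)}=\theta^2\beta_\xi,\qquad
\beta_{\gA(\xi,\xi')}=\theta^f\Big(\tfrac12(1+\theta^g\beta_\xi)(1+\theta^g\beta_{\xi'})-1\Big).$$
Moreover, $\gD$ has exactly two occurrences of unreliable connectives.
\end{lemma}
\begin{proof}
Fixing all but one argument of a nonmonotone connective to suitable constants gives $\gN$. No connective is constant, so doing the same with an unreliable connective gives a formula that multiplies the bias by $\pm\theta$. Applying it twice gives $\gD$.

For $\gA$, take a nonaffine connective. A majority of arity $3+2k$ becomes a conjunction when $k$ arguments are fixed to $\tru$ and $k+1$ to $\fal$. So we have a binary gate, reliable or not, whose truth function is $\wedge$, $\vee$ or $\supset$, up to negation of the output.

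In the case of $\vee$, apply $\gN$ to both inputs. In the case of $\supset$, fixing one or the other argument of the gate itself gives both an identity and a negation, with the same power of $\theta$. Apply this identity to the first input and this negation to the second. In all three cases we now have a conjunction or a negated conjunction, and both input biases are multiplied by the same $\theta^g$. Apply $\gN$ to the output if necessary.
\end{proof}

The ideal versions of $\gN$, $\gD$ and $\gA$ compute negation, identity and conjunction. Given a propositional formula $\varphi$ over $\neg,\wedge$ and a complete library $C$, let $\varphi^C$ be obtained by replacing $\neg,\wedge$ by $\gN,\gA$ and applying $\gD$ to the result. It has linear size, its ideal version is equivalent to $\varphi$, and its bias is at most $\theta$ in absolute value.

\section{Ambition constrained validity problem}\label{sec:val}

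The problem acVAL asks whether $\Gamma\vDash\psi$, for a c-formula $\psi$ and a finite set $\Gamma$ of a-formulas. We treat the more general \emph{finite entailment problem}, in which the hypotheses and the conclusion are arbitrary $\UCL$ formulas. Once $v$ is fixed, satisfaction of a formula $\zeta$ is one polynomial inequality in $\nu$ and $\mu$, which we denote by $[\zeta]_v$.

\begin{figure}[ht]
\hrule\medskip
Inputs: finite set $\Gamma$ of formulas and formula $\zeta$.
\begin{enumerate}
\item Guess a valuation $v$ of the variables in the input;
\item Accept iff $\exists\nu\exists\mu\,\big(\frac12<\nu,\mu\le1\wedge\bigwedge_{\zeta'\in\Gamma}[\zeta']_v\wedge\neg[\zeta]_v\big)$ holds in $\mathbb R$.
\end{enumerate}
\hrule
\caption{Nondeterministic algorithm for non-entailment.}\label{alg:val}
\end{figure}

\paragraph{Soundness and completeness}\ \\
The sentence in Step 2 of Figure~\ref{alg:val} says that $v$ extends to an interpretation satisfying $\Gamma$ and not $\zeta$. So some run accepts exactly when $\Gamma\nvDash\zeta$.

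\paragraph{Complexity}\ \\
The logarithmic restriction in the co-NP completeness theorem of~\cite{rsms} can now be removed.

\begin{theorem}
The finite entailment problem is in co-NP. The problem acVAL is co-NP complete over every complete library, and is in P over every other library.
\end{theorem}
\begin{proof}
A term of length $n$ has degree at most $n$ and norm at most $2^n$, so it can be expanded in polynomial time. The outcomes in an o-formula are part of the input. Together with Lemma~\ref{lem:poly}, this shows that each $[\zeta]_v$ is computable in polynomial time. By (R3), Step 2 takes polynomial time.

For acVAL over a monotone or affine library, it suffices to run Step 2 for the valuation $v^-$ of Lemma~\ref{lem:easy}.

Let $C$ be complete and let $\varphi^C$ have $m$ unreliable occurrences. If $\varphi$ is a tautology, then $\{\mu\le\nu^m\}\vDash\varphi^C$, since the ideal outcome has probability $\nu^m$. Otherwise a valuation falsifying $\varphi$, with $\nu=\mu=1$, refutes this entailment.
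\end{proof}

\paragraph{Application scenario}\ \\
Let $\psi$ join $m+1$ distinct variables by $m$ unreliable equivalence gates. The bias of $\psi\equiv\psi^\circ$ is $\theta^m$ under every valuation. So the circuit meets its specification exactly when $\mu\le\frac12(1+(2\nu-1)^m)$. The recursion~\eqref{eq:rec} finds this condition without listing the $2^m$ outcomes.

\section{Model witness problem}\label{sec:mw}

The problem MW asks for an interpretation with rational $\nu$ and $\mu$ that satisfies a given c-formula, or for the answer $0$ if the formula has no model. The problem SAT asks only whether a model exists. Call $v$ \emph{good} for $\psi$ if $P^v_\psi>\frac12$ somewhere on $(\frac12,1]$.

\begin{figure}[ht]
\hrule\medskip
Input: c-formula $\psi$.
\begin{enumerate}
\item Find a good valuation $v$, and return $0$ if there is none;
\item Choose a rational in each of the open intervals into which the roots of $2P^v_\psi-1$ divide $(\frac12,1)$;
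\item Return $(v,\onu,P^v_\psi(\onu))$ for a chosen $\onu$ with $P^v_\psi(\onu)>\frac12$.
\end{enumerate}
\hrule
\caption{Algorithm for MW.}\label{alg:mw}
\end{figure}

\paragraph{Soundness and completeness}\ \\
A model exists exactly when there is a good valuation $v$. The polynomial $2P^v_\psi-1$ is nonzero, and by continuity it is positive on one of the intervals in Step 2 of Figure~\ref{alg:mw}. So Step 3 succeeds. Its output is a model because $\frac12<P^v_\psi(\onu)\le1$.

\paragraph{Complexity}\ \\
Faults can make a classically unsatisfiable formula satisfiable, and the lower bound has to prevent this.

\begin{theorem}
The problem MW is solvable in polynomial time with an NP oracle. Over every complete library, SAT is NP complete. Over every other library, both problems are solvable in polynomial time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:poly} and (R1), testing whether $v$ is good and performing Steps 2 and 3 take polynomial time. So SAT is in NP, and a good valuation can be found one variable at a time with an NP oracle. Over a monotone or affine library, only $v^+$ has to be tested.

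Let $C$ be complete, let $\varphi^C$ have $m\ge2$ unreliable occurrences, and put $\psi=\gA(\varphi^C,\gD^{m^2}(\tru))$. If $\varphi$ is satisfiable, then $\psi$ has a model with $\nu=\mu=1$.

Suppose that $\varphi$ is unsatisfiable. Fix $v$ and $\nu$, and let $\beta$ be the bias of $\varphi^C$. By Lemma~\ref{lem:gadgets}, $P^v_\psi\le\frac12$ follows from
$$(1+\theta^g\beta)(1+\theta^{g+2m^2})\le2.$$
If $1-\theta\le1/m$, then $\beta\le-1+m(1-\theta)\le0$ by Lemma~\ref{lem:poly}, and the inequality holds. Otherwise $|\beta|\le\theta<1-1/m$ and $\theta^{2m^2}\le \exp(-2m)\le1/(2m)$. The product is then at most $(2-1/m)(1+1/(2m))<2$. So $\psi$ has no model.
\end{proof}

\paragraph{Application scenario}\ \\
The formula $(\widetilde\neg\,\tru)\vee(\widetilde\neg\,\tru)$ has polynomial $1-\nu^2$. Its ideal version is false, but the algorithm finds a model, for instance $\nu=\frac23$ and $\mu=\frac59$.

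\section{Reliability rate abduction problem}\label{sec:rra}

The problem RRA has as input a c-formula $\psi$, a rational $\omu\in(\frac12,1]$ and a positive integer $k$. It asks for all the intervals $(\frac12+\frac j{2k},\frac12+\frac{j+1}{2k}]$, $0\le j<k$, throughout which $W_\psi\ge\omu$. Since the output may contain $k$ intervals, we take $k$ in unary.

The associated decision problem RRD asks whether $W_\psi(\nu)\ge\omu$ for some $\nu\in(\frac12,1]$. The algorithm in Figure~\ref{alg:rrd} allows in addition an upper bound $\onu$ on the rate. For RRD we take $\onu=1$.

\begin{figure}[ht]
\hrule\medskip
Inputs: c-formula $\psi$ and rationals $\omu,\onu\in(\frac12,1]$.
\begin{enumerate}
\item Guess a valuation $v$ and a number $\nu^*\in(\frac12,\onu]$ which is either $\onu$ or, if $P^v_\psi-\omu$ is nonzero, one of its roots;
\item Accept iff $P^{v'}_\psi(\nu^*)\ge\omu$ for every valuation $v'$.
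\end{enumerate}
\hrule
\caption{Alternating algorithm for RRD.}\label{alg:rrd}
\end{figure}

\paragraph{Soundness and completeness}\ \\
An accepting run exhibits a suitable rate. Conversely, if there is a suitable rate in $(\frac12,\onu]$, then by continuity there is a largest one, $\nu^*$. Suppose that $\nu^*$ cannot be guessed in Step 1. Then $\nu^*<\onu$, and each of the finitely many polynomials $P^v_\psi-\omu$ is identically zero or positive at $\nu^*$. So $\nu^*$ can be increased, a contradiction.

\paragraph{Complexity}\ \\
We begin with the upper bounds. Items 3 and 4 separate the two logarithmic restrictions made in~\cite{rsms}.

\begin{theorem}\label{th:upper}\ 
\begin{enumerate}
\item RRA, with $k$ in unary, is solvable in polynomial time with an NP oracle. It is co-NP hard over every complete library.
\item RRD is in $\Stwo$, also with an upper bound $\onu$.
\item Both problems are solvable in polynomial time over monotone or affine libraries, and for formulas of size $n$ with $O(\log n)$ variables.
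\item Over the full signature, RRD is co-NP complete for formulas of size $n$ with $O(\log n)$ unreliable occurrences.
\end{enumerate}
\end{theorem}
\begin{proof}
1. An interval is omitted exactly when, for some $v$, the polynomial $P^v_\psi-\omu$ is negative somewhere in it. By Lemma~\ref{lem:poly} and (R1), this is an NP question. For hardness, take $\varphi^C$ with $m$ unreliable occurrences, $\omu=\frac34$ and $k=2m$. The last interval is $(1-\frac1{4m},1]$. If $\varphi$ is a tautology, it is returned, by Lemma~\ref{lem:poly}. Otherwise $W_{\varphi^C}(1)=0$ and it is omitted.

2. The guess in Figure~\ref{alg:rrd} has polynomial size, and each inequality in Step 2 is checked in polynomial time.

3. It suffices to consider only $v^-$, or polynomially many valuations, respectively.

4. Fix $v$ and regard the output of $\psi$ as a function of its $m$ fault bits. This function is computed by a formula that reads each bit once and uses constants, negations, binary exclusive ors and threshold gates. After eliminating constants and merging negations, we get a constant or a tree with at most $m$ leaves. Each inner node has at least two children, and each node may be negated. The names of the leaves do not affect $P^v_\psi$. Without them the tree is described by $O(m)$ bits, with thresholds in unary.

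So in time $2^{O(m)}$ we can list a set of polynomials that contains every $P^v_\psi$. For $m=O(\log n)$, this gives a polynomial list of rates in $(\frac12,1]$ containing all the guesses of Step 1. A negative answer is certified by one failing valuation for each listed rate. Hardness holds already for $m=0$, where RRD is the tautology problem.
\end{proof}

The lower bound for RRD needs two lemmas. The first provides a formula that checks a computation and is affected by faults in the same way on all correct computations. Put $\gO(x,x')=\gN(\gA(\gN(x),\gN(x')))$, whose ideal version is a disjunction.

\begin{lemma}\label{lem:check}
Fix a complete library $C$. From a Boolean circuit $\mathcal B$ over $\neg,\wedge$, of arbitrary fan-out, one can construct in polynomial time a formula $\chi$ over $C$, with the wires of $\mathcal B$ among its variables, and a polynomial $V$ such that:
\begin{enumerate}
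\item an assignment to the wires extends to a valuation satisfying $\chi^\circ$ if and only if it is a correct computation of $\mathcal B$;
\item $P^v_\chi=V$ for every $v$ satisfying $\chi^\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\gE(x,x')=\gO(\gA(x,\gN(x')),\gA(x',\gN(x)))$, whose ideal version is an exclusive or. By Lemma~\ref{lem:gadgets}, the probability of $\gA(\xi,\xi')$ is a symmetric function of $P_\xi$ and $P_{\xi'}$. Hence the same holds for $\gO$ and $\gE$. Let
$$\gR(x_1,x_2,x_3,x_4)=\gA\Big(\gE\big(\gE(x_1,x_2),\gE(x_3,x_4)\big),\ \gE\big(\gO(x_1,x_2),\gO(x_3,x_4)\big)\Big).$$
Its ideal version says that an odd number of arguments are true and that just one of the two pairs contains a true argument. Equivalently, exactly one argument is true. The polynomial $P^v_\gR$ is unchanged by exchanging values within a pair, and by exchanging the pairs. So it is the same for the four valuations satisfying $\gR^\circ$.

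For a gate $w=\neg a$ of $\mathcal B$, take the constraint $\gR(w,a,\fal,\fal)$. For a gate $w=a\wedge b$, take fresh variables $u_{00},u_{01},u_{10}$ and the constraints
$$\gR(u_{00},u_{01},u_{10},w),\qquad\gR(u_{00},u_{01},a,\fal),\qquad\gR(u_{00},u_{10},b,\fal).$$
Their ideal versions have four solutions, one for each value of $(a,b)$, and $w=a\wedge b$ in each. Let $\chi$ join all the constraints by copies of $\gA$. Item 1 follows. If $v$ satisfies $\chi^\circ$, every constraint has the one polynomial found above. Then $P^v_\chi$ is obtained from it by a recursion that does not depend on $v$.
\end{proof}

The second lemma is a one-sided variant of G\"unt\"urk's greedy quantization method~\cite{gun03,gun05}. For $d\in\{0,1\}^L$, put
$$S_d(t)=(1-t)\sum_{j<L}d_jt^j.$$

\begin{lemma}\label{lem:digits}
Let $\omu\in(\frac12,1)$ be rational and $\varepsilon=(1-\omu)/2$. There are a rational $t_0\in(\frac12,1)$ and a constant $K>0$ with the following property. Given $L$ in unary and a rational polynomial $T$ with $\|T-\omu\|\le\varepsilon$, one can compute in polynomial time $d\in\{0,1\}^L$ such that
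$$T(t)-K(t-t_0)^4-t^L\ \le\ S_d(t)\ \le\ T(t)\qquad\text{for all }t\in[0,1].$$
\end{lemma}
\begin{proof}
Fix an integer $k>14/\varepsilon$. Put $G(z)=(z+\dots+z^k)/k$ and $Q=(1-z)(1-G)^3$. Then $Q(0)=1$, $Q$ is divisible by $(1-z)^4$, and $Q\ge0$ on $[0,\infty)$. Since $\|G\|=1$ and $\|(1-z)G\|=2/k$,
$$\|Q-(1-z)\|=\|(1-z)G\,(3-3G+G^2)\|\le14/k<\varepsilon.$$
Thus, for a rational $t_0<1$ close enough to $1$,
$$Q(t/t_0)=1-t-\sum_{i\ge1}h_it^i\qquad\text{with}\qquad\sum_i|h_i|\le\varepsilon.$$
Choose $K$ such that $0\le Q(t/t_0)\le K(t-t_0)^4$ on $[0,1]$.

Write $T(t)/(1-t)=\sum_{j\ge0}c_jt^j$. The $c_j$ are the partial sums of the coefficients of $T$, so they lie in $[\omu-\varepsilon,\omu+\varepsilon]\subseteq[\varepsilon,1-\varepsilon]$. Put $u_j=0$ for $j<0$, and for $j\ge0$
$$s_j=c_j+u_{j-1}+\sum_{i\ge1}h_iu_{j-i},\qquad
d_j=\begin{cases}1&\text{if }s_j\ge1,\\0&\text{otherwise,}\end{cases}\qquad u_j=s_j-d_j.$$
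By induction, $s_j\in[0,2]$ and $u_j\in[0,1]$. The $h_i$ are fixed, so a common denominator grows by a constant factor at each step. Hence $L$ steps take polynomial time. For $0\le t<1$, the recursion gives
$$T(t)-(1-t)\sum_{j\ge0}d_jt^j=Q(t/t_0)\,(1-t)\sum_{j\ge0}u_jt^j\in[0,K(t-t_0)^4].$$
Dropping the terms with $j\ge L$ lowers $(1-t)\sum_j d_jt^j$ by an amount in $[0,t^L]$. The case $t=1$ follows by continuity.
\end{proof}

We can now prove the main result. In the reduction, the rate $\nu$ selects a point of $[0,1]$, and each relevant valuation excludes an interval.

\begin{theorem}\label{th:main}
For every complete library $C$ and every fixed rational $\omu\in(\frac12,1)$, the problem RRD over $C$ with success rate $\omu$ is $\Stwo$ complete under polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
Membership is in Theorem~\ref{th:upper}. We reduce from the truth of sentences $\exists x\,\forall x'\,\varphi(x,x')$, where $\varphi$ is propositional and $x,x'$ are tuples of bits. This problem is $\Stwo$ complete~\cite{sto}. Let $x$ have $n$ bits, and read it as an integer in $[0,2^n)$. By adding dummy bits, we may assume that $n$ exceeds any constant depending on $C$ and $\omu$. All $o(1)$ terms tend to $0$ as $n\to\infty$, uniformly over the instances.

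Take $\varepsilon,t_0,K$ from Lemma~\ref{lem:digits}. Put $\eta=\varepsilon/32$ and $L=n^2$. Fix a rational $\kappa>0$ with $[t_0-5\kappa,t_0+5\kappa]\subset(\frac12,1)$.

\medskip\noindent
(a) \emph{Test intervals.} Put $p_i=t_0+i\,2^{-3n}$ for $0\le i\le2^n$. The \emph{test intervals} are $[0,p_0]$, $[p_{2^n},1]$, and those $[p_x,p_{x+1}]$ for which $\varphi(x,x')$ fails for some $x'$. They cover $[0,1]$ exactly when the sentence is false. For a test interval $I=[p,p']$, put $q_I(t)=(t-p)(t-p')$. Then $\|q_I\|\le4$, and $q_I\le0$ on $I$.

Consider the following polynomial-time procedure. Its inputs are $x$, $x'$, two selector bits, and a polynomial $T$ of degree at most $4$ whose coefficients are multiples of $2^{-8n}$ in $[-1,1]$. It takes
\begin{itemize}
\item $I=[0,p_0]$ if the selector is $00$;
\item $I=[p_x,p_{x+1}]$ if the selector is $01$ and $\varphi(x,x')$ fails;
\item $I=[p_{2^n},1]$ otherwise.
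\end{itemize}
It then runs $L$ steps of the recursion of Lemma~\ref{lem:digits} on $T+\eta q_I$. Construct, in polynomial time, a circuit $\mathcal B$ for this procedure, with output wires $z_j$ and $z_j'$ carrying $d_j$ and $1-d_j$ for $j<L$. Let $\chi$ and $V$ be given by Lemma~\ref{lem:check}.

In part (e) we choose $T$ and replace the variables for its bits in $\chi$ by constants. This changes neither $V$ nor the number of unreliable occurrences. Call a valuation \emph{consistent} if it satisfies the resulting $\chi^\circ$. Each consistent valuation carries the digits $d$ of $T+\eta q_I$ for a test interval $I$, and every test interval arises in this way.

\medskip\noindent
(b) \emph{The formula.} For an integer $M$, define
\begin{gather*}
\omega=\gD^{M^3}(\tru),\qquad \gU(z,\xi)=\gA(\xi,\gO(z,\omega)),\qquad
\gF_j(\xi)=\gU\big(z_j,\gN(\gU(z_j',\gN(\xi)))\big),\\
\sigma=\gF_0(\gF_1(\cdots\gF_{L-1}(\fal)\cdots)),\qquad
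\psi_0=\gO(\gN(\chi),\sigma),\qquad \psi=\gD^{M^2}(\psi_0).
\end{gather*}
The number of unreliable occurrences in $\psi_0$ outside the copies of $\omega$ does not depend on $M$. Let $M$ be the maximum of this number and $n$. Since $\xi$ occurs once in $\gF_j(\xi)$, the formula $\psi$ has polynomial size. Each copy of $\omega$ is true with probability
$$y=\tfrac12\big(1+\theta^{2M^3}\big).$$

Suppose for a moment that only the copies of $\omega$ can have faults. For consistent $v$, the formula $\gF_j(\xi)$ then computes $\xi\wedge\omega$ if $d_j=0$, and $\xi\vee\neg\omega$ if $d_j=1$. Its probability is $(1-y)d_j+yP_\xi$, so $\psi_0$ has probability $S_d(y)$. For inconsistent $v$, the formula $\psi$ is true. Restoring the other faults, Lemma~\ref{lem:poly} gives
\begin{align}
P^v_{\psi_0}&\le S_d(y)+M(1-\nu)&&\text{for consistent }v,\label{eq:rough}\\
P^v_{\psi}&\ge1-(M+2M^2)(1-\nu)&&\text{for inconsistent }v.\label{eq:incons}
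\end{align}

\medskip\noindent
(c) \emph{An exact expression.} Let $v$ be consistent. By Lemma~\ref{lem:gadgets}, $P_{\gU(z,\xi)}$ is an affine function of $P_\xi$. Its coefficients are polynomials in $\theta$ and $y$ determined by the value of $z$. Let $\lambda_0,\lambda_1$ be the two possible slopes. As $z_j$ and $z'_j$ have opposite values,
$$P_{\gF_j(\xi)}=\alpha_{d_j}+\gamma P_\xi,\qquad\gamma=\theta^{2e}\lambda_0\lambda_1,$$
with a slope $\gamma$ that does not depend on $d_j$. Here $\alpha_0,\alpha_1,\gamma$ are polynomials in two variables $\theta,y$, and they depend only on $C$. By (b), setting $\theta=1$ and leaving $y$ free turns them into $0$, $1-y$ and $y$, respectively. We obtain
\begin{equation}\label{eq:chain}
P_\sigma=\sum_{j<L}\alpha_{d_j}\gamma^j=\alpha_0\frac{1-\gamma^L}{1-\gamma}+\frac{\alpha_1-\alpha_0}{1-\gamma}\,S_d(\gamma).
\end{equation}
Moreover, by Lemma~\ref{lem:check},
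\begin{equation}\label{eq:top}
P_\psi=\tfrac12+\theta^{2M^2}\big(H(\theta,V,P_\sigma)-\tfrac12\big),
\end{equation}
where $H$ is a fixed polynomial, affine in its last argument, with $H(1,V,p)=1-V+Vp$. Therefore
\begin{equation}\label{eq:exact}
P^v_\psi=a+b\,S_d(\gamma).
\end{equation}
Here $a$, $b$ and $\gamma$ are rational functions of $\nu$ that can be computed in polynomial time. They depend neither on the consistent valuation nor on $T$.

\medskip\noindent
(d) \emph{The threshold.} We now use $y$ as a complex parameter in the disc $\Delta=\{y:|y-t_0|\le5\kappa\}$. There $\operatorname{Re}(2y-1)>0$, so the principal branch
$$\theta=(2y-1)^{1/(2M^3)}=1+O(M^{-3})$$
is holomorphic. Real points of $\Delta$ correspond to rates $\nu\in(\frac12,1)$. Uniformly on $\Delta$,
$$\gamma=y+o(1),\qquad\alpha_0=o(1),\qquad\alpha_1=1-y+o(1),\qquad\theta^{2M^2}=1+o(1).$$
Let $\chi$ have $m\le M$ unreliable occurrences. The polynomial $1-V$ is a sum over outcomes with at least one fault. So, on $\Delta$,
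$$|1-V|\le(|\nu|+|1-\nu|)^m-|\nu|^m=o(1).$$
Since $|\gamma|$ is at most a constant smaller than $1$ on $\Delta$, equations~\eqref{eq:chain} and~\eqref{eq:top} give $a=o(1)$ and $b=1+o(1)$ there.

By Rouch\'e's theorem, for $|t-t_0|<4\kappa$ the equation $\gamma=t$ has exactly one solution $y(t)\in\Delta$, and it is simple. So $y(t)$ is holomorphic. It is real for real $t$, by uniqueness and conjugation. Let $\tau(t)$ be the value of $(\omu-a)/b$ at $y(t)$. By~\eqref{eq:exact}, for consistent $v$ and real $y\in\Delta$ with $|\gamma-t_0|<4\kappa$,
\begin{equation}\label{eq:pass}
P^v_\psi\ge\omu\quad\text{iff}\quad S_d(\gamma)\ge\tau(\gamma).
\end{equation}
We have $\tau=\omu+o(1)$ on $|t-t_0|<4\kappa$. By Cauchy's estimates, the first four derivatives of $\tau$ are $o(1)$ on $|t-t_0|\le2\kappa$.

\medskip\noindent
(e) \emph{Choice of $T$.} Let $T_3$ be the cubic Taylor polynomial of $\tau$ at $t_0$. Choose $T$ of degree at most $4$ whose coefficients are multiples of $2^{-8n}$, each within $2^{-8n}$ of the corresponding coefficient of
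$$T_3(t)-\eta(t-t_0)^4-2^{-7n}.$$
This can be done in polynomial time. Indeed, let $\nu_0\in(\frac12,1)$ be the unique root of $\gamma-t_0$ at which $y\in\Delta$. Then $\tau^{(i)}(t_0)$ is the value at $\nu_0$ of the rational function
$$\Big(\frac1{d\gamma/d\nu}\,\frac d{d\nu}\Big)^{i}\,\frac{\omu-a}{b},\qquad 0\le i\le3.$$
None of $b$, $1-\gamma$ and $d\gamma/d\nu$ vanishes at $\nu_0$, so (R1) applies.

By (d),
\begin{equation}\label{eq:global}
\big\|T-\big(\omu-\eta(t-t_0)^4\big)\big\|=o(1).
\end{equation}
Hence the coefficients of $T$ lie in $[-1,1]$, and $\|T+\eta q_I-\omu\|\le20\eta+o(1)\le\varepsilon$. So the bounds of Lemma~\ref{lem:digits} hold for the digits of every consistent valuation.

For real $t$ with $|t-t_0|\le2\kappa$, Taylor's theorem gives $|\tau(t)-T_3(t)|\le\eta(t-t_0)^4$. The rounding error is at most $5\cdot2^{-8n}<2^{-7n}$. Thus, for these $t$,
\begin{equation}\label{eq:local}
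\tau(t)-2\eta(t-t_0)^4-2^{1-7n}\ \le\ T(t)\ <\ \tau(t).
\end{equation}
The construction of $\psi$ is now complete.

\medskip\noindent
(f) \emph{Assume that the sentence is true.} Let $x$ be a witness and let $t$ be the midpoint of $[p_x,p_{x+1}]$. Then $|t-t_0|\le2^{-2n}$, and $q_I(t)\ge2^{-6n-2}$ for every test interval $I$. Take the rate $\nu$ corresponding to $y(t)$, so that $\gamma=t$. For consistent $v$, Lemma~\ref{lem:digits} and~\eqref{eq:local} give
$$S_d(t)-\tau(t)\ge\eta\,2^{-6n-2}-(2\eta+K)2^{-8n}-2^{1-7n}-(t_0+\kappa)^{n^2}>0.$$
So $P^v_\psi\ge\omu$ by~\eqref{eq:pass}. For inconsistent $v$, we have $P^v_\psi\ge1-O(1/M)\ge\omu$ by~\eqref{eq:incons}, since $1-\nu=O(M^{-3})$. Hence $W_\psi(\nu)\ge\omu$.

\medskip\noindent
(g) \emph{Assume that the sentence is false.} Then the test intervals cover $[0,1]$. Let $\nu\in(\frac12,1]$. We show that $W_\psi(\nu)<\omu$.

\emph{Case 1: $1-\theta\ge M^{-3/2}$.} Under every valuation, the bias of $\psi$ is at most $\theta^{2M^2}\le\exp(-2\sqrt M)<2\omu-1$.

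\emph{Case 2: $1-\theta<M^{-3/2}$ and $|y-t_0|>\kappa$.} Take a consistent $v$ whose test interval contains $y$. Then $S_d(y)\le T(y)$. By~\eqref{eq:rough} and~\eqref{eq:global},
$$P^v_{\psi_0}\le T(y)+M^{-1/2}\le\omu-\eta\kappa^4+o(1)<\omu.$$
The value $P^v_\psi$ is a convex combination of $P^v_{\psi_0}$ and $\frac12$, so it is also smaller than $\omu$.

\emph{Case 3: $|y-t_0|\le\kappa$.} Then $|\gamma-t_0|\le2\kappa$. Take a consistent $v$ whose test interval contains $\gamma$. Then $S_d(\gamma)\le T(\gamma)<\tau(\gamma)$ by~\eqref{eq:local}, and so $P^v_\psi<\omu$ by~\eqref{eq:pass}.
\end{proof}

The value $\omu=1$ is different. The ideal outcome always has positive probability, so in that case RRD just asks whether $\psi^\circ$ is a tautology.

\begin{corollary}\label{cor:nand}
Fix a rational $\omu\in(\frac12,1)$. For formulas $\psi$ built only from variables and the unreliable binary NAND connective, the following problems are $\Stwo$ complete:
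\begin{enumerate}
\item RRD with success rate $\omu$;
\item given $\psi$ and a rational $\onu\in(\frac12,1]$, decide whether there is $\nu\in(\frac12,\onu]$ at which $\psi$ agrees with $\psi^\circ$ with probability at least $\omu$ on every input.
\end{enumerate}
\end{corollary}
\begin{proof}
Membership follows from Theorem~\ref{th:upper}, applied to $\psi$ and to $\psi\equiv\psi^\circ$.

1. Write $\mid$ for the unreliable NAND. Take $\gN(x)=x\mid\tru$, $\gD(x)=\gN(\gN(x))$ and $\gA(x,x')=\gN(x\mid x')$. Carry out the reduction with the extra constraint $\gR(\tru,\fal,\fal,\fal)$ in $\chi$. Then replace $\tru$ and $\fal$ everywhere by fresh variables $w_1$ and $w_0$.

Valuations with $w_1$ true and $w_0$ false behave as before, so it remains to check the others in part (f). If both variables are true, then $\gN,\gD,\gA$ behave as before and the extra constraint fails, so~\eqref{eq:incons} holds. If $w_1$ is false, the outermost gate has a false input, so $P^v_\psi=\nu=1-o(1)$.

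2. Use the same construction, with $\tru$ instead of $\fal$ as the innermost argument of $\sigma$. Then $\psi^\circ$ is a tautology, also after the constants are replaced. So the probability of agreement is $P^v_\psi$.

Equation~\eqref{eq:chain} gains the term $\gamma^L$. This term is independent of $d$ and is $o(1)$ on $\Delta$, so it is absorbed into $a$. The bound~\eqref{eq:rough} gains the term $y^L$. Since $y$ increases with $\nu$, with derivative at most $2M^3$, bisection finds a rational $\onu$ at which $y\in[t_0+\kappa/2,t_0+\kappa]$. For $\nu\le\onu$ we have $y^L=o(1)$, so part (g) remains valid for these rates. The rate in part (f) has $y=t_0+o(1)$, so it is at most $\onu$.
\end{proof}

\paragraph{Application scenario}\ \\
Less reliable gates may be cheaper or use less energy. A designer may therefore ask for the lowest rate at which a given circuit still computes its intended function with probability $0.9$. By Corollary~\ref{cor:nand}, the corresponding decision problem is $\Stwo$ complete.

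The acceptable rates can also be badly scattered. Apply the reduction, for large $n$, with $\varphi$ saying that $x$ is even. Part (f) gives an acceptable rate for each even $x$. By continuity, between any two of them there is a rate at which $\gamma$ lies in a test interval, and Case 3 rejects it. So, for a NAND formula of size polynomial in $n$, the set of acceptable rates has at least $2^{n-1}$ connected components.

\section{Success rate optimization problem}\label{sec:sro}

The problem SRO asks for a point $\nu^*$ at which $W_\psi$ attains its maximum on $(\frac12,1]$, together with $\mu^*=W_\psi(\nu^*)$. The answer is $0$ if the maximum does not exist or is at most $\frac12$.

The definition in~\cite{rsms} asks for a rational pair, whereas the algorithm given there works over the reals. The optimum can be irrational, so we take the outputs to be real algebraic numbers. Our upper bounds also cover the \emph{rational variant}, in which the answer is $0$ unless a rational optimal pair exists.

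A \emph{candidate} is a point of $[\frac12,1]$ that is an endpoint, or a root of a nonzero polynomial of the form $P^v_\psi-P^{v'}_\psi$ or $dP^v_\psi/d\nu$. By Lemma~\ref{lem:poly} and (R1), the candidates $\nu$ and the values $P^v_\psi(\nu)$ at them have descriptions of polynomial length. By (R2), there is an integer $s$, given by a fixed polynomial in the size of $\psi$, such that any two distinct such values differ by more than $2^{-s}$.

\begin{figure}[ht]
\hrule\medskip
Input: c-formula $\psi$.
\begin{enumerate}
\item Find the largest multiple $t\in[0,1]$ of $2^{-s}$ such that $W_\psi\ge t$ at some candidate;
\item Find a candidate $\nu^*>\frac12$ with $W_\psi(\nu^*)\ge t$, and return $0$ if there is none;
\item Find $v$ with $P^v_\psi(\nu^*)<t+2^{-s}$, and let $\mu^*:=P^v_\psi(\nu^*)$;
\item Return $(\nu^*,\mu^*)$ if $\mu^*>\frac12$, and $0$ otherwise.
\end{enumerate}
\hrule
\caption{Algorithm for SRO.}\label{alg:sro}
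\end{figure}

\paragraph{Soundness and completeness}\ \\
We check that nothing is lost by considering only candidates.

\begin{theorem}
The algorithm in Figure~\ref{alg:sro} solves SRO. With Step 2 restricted to rational candidates, it solves the rational variant.
\end{theorem}
\begin{proof}
Let $w$ be the maximum of $W_\psi$ on $[\frac12,1]$. Consider a maximizer that is not a candidate. It is an interior point at which distinct polynomials $P^v_\psi$ have distinct values. So $W_\psi$ coincides with one of them nearby. The derivative of that polynomial vanishes at the point, and hence is the zero polynomial. Thus $W_\psi$ is a constant integer near the point.

It follows that the largest maximizer is a candidate, and so $t\le w<t+2^{-s}$. By the choice of $s$, any value of some $P^v_\psi$ at a candidate that lies in $[t,t+2^{-s})$ equals $w$. By continuity, $w$ is also the supremum on $(\frac12,1]$. It is attained there exactly when the largest maximizer exceeds $\frac12$. So Step 2 finds a maximizer in $(\frac12,1]$ if there is one, and Step 3 gives $\mu^*=w$.

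For the rational variant, note that $\mu^*$ is rational whenever $\nu^*$ is. Suppose that $w>\frac12$ and that some rational maximizer is not a candidate. By the first paragraph, $W_\psi=1$ on an interval. Then every $P^v_\psi$ is identically $1$, and the rational candidate $1$ is a maximizer.
\end{proof}

\paragraph{Complexity}\ \\
Theorem~\ref{th:main} supplies the matching lower bound.

\begin{theorem}
SRO and its rational variant are solvable in polynomial time with a $\Stwo$ oracle. They are solvable in polynomial time over monotone or affine libraries, and for formulas of size $n$ with $O(\log n)$ variables. Over every complete library, SRO with algebraic outputs is polynomial-time Turing equivalent to a $\Stwo$ complete problem.
\end{theorem}
\begin{proof}
The statement that some candidate $\nu$ satisfies $P^v_\psi(\nu)\ge t$ for all $v$ is a $\Stwo$ question. It remains one if we require $\nu$ to exceed $\frac12$, to be rational, or to have a description with a given prefix. So Step 1 is a binary search and Step 2 is a prefix search, each with polynomially many queries. Step 3 is a prefix search with NP queries.

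In the restricted cases, only $v^-$, or only polynomially many valuations, need be used. The candidates can then be listed and tested directly.

The formula $\psi$ in the proof of Theorem~\ref{th:main} has $W_\psi(\frac12)=\frac12$. So, if $W_\psi\ge\omu$ somewhere, the maximum over $[\frac12,1]$ is attained in $(\frac12,1]$. Hence the given sentence is true exactly when SRO returns a pair with $\mu^*\ge\omu$.
\end{proof}

\paragraph{Application scenario}\ \\
Let $\xi=\widetilde\neg\,\fal$, $\xi'=\xi\wedge\neg(\xi\wedge\xi)$ and $\psi=\xi'\vee\xi'$. Then $W_\psi=1-(1-\nu+\nu^3)^2$. The unique best reliability rate is $\nu^*=1/\sqrt3$, with success rate $\mu^*=\frac4{3\sqrt3}-\frac4{27}>\frac12$. The algorithm returns these two numbers exactly, while the answer to the rational variant is $0$.

\section{Outlook}\label{sec:out}

Validity and satisfiability in $\UCL$ have the same complexity as in propositional logic, however many gates are unreliable. Choosing one reliability rate for all inputs is complete for the second level of the polynomial hierarchy, over every complete library.

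The second level is tied to high precision. Coupling the faults at two rates gives $|P^v_\psi(\nu)-P^v_\psi(\nu')|\le m|\nu-\nu'|$. So a grid search with an NP oracle approximates $\sup W_\psi$ within $1/k$, in time polynomial in $k$ and the size of $\psi$.

We have not proved a matching lower bound for the rational variant of SRO. Apart from NAND, we have not treated libraries without constants. It would also be interesting to classify libraries when gates have several outgoing wires, since Lemma~\ref{lem:poly} depends on the tree structure.

\end{document}
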